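\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vi}{\boldsymbol{i}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Deep Neural Networks with General Activations:\\
A Short Proof of Super-Convergence in Sobolev Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

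\begin{document}
\maketitle

\begin{abstract}
Yang and He proved that, for a large class of activation functions, networks of
width $O(N\log N)$ and depth $O(L\log L)$ approximate functions in
$W^{n,\infty}([0,1]^d)$ with $W^{m,\infty}$-error $O((NL)^{-2(n-m)/d})$. This
paper gives a short, self-contained proof. For $m\ge1$, a classical spline
approximant with rounded coefficients is \emph{exactly} a $\ReLU^{m+1}$ network
of the required size. One long-division network locates the input, reads the
coefficients and generates the partition of unity. The general activation enters
only in a final passage to the limit. The proof covers all $0\le m<n$ and all
$N,L$. It also reduces the width to $O(N)$, shows that one hypothesis is
redundant, and applies to ELU and Softsign in Sobolev norms of every order.
\end{abstract}

\section{Introduction}

Neural solvers for partial differential equations, such as the deep Ritz method
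\cite{EY} and physics-informed networks \cite{RPK}, minimize losses that contain
derivatives of the network. Their analysis therefore needs approximation bounds
in Sobolev norms. Let $\Omega=[0,1]^d$ and $0\le m<n$. Splines with $P$ degrees
of freedom approximate $f\in W^{n,\infty}(\Omega)$ in $W^{m,\infty}(\Omega)$ at
the rate $P^{-(n-m)/d}$. Up to logarithms, deep networks can double this
exponent. Such \emph{super-convergence} was first established for ReLU networks
\cite{Y18,YZ,LSYZ}, and then, with higher derivatives, for networks that mix
ReLU with its square \cite{HY,YYX,YWYX}. Yang and He \cite{YH} obtained it for a
single activation $\sigma$ from a class that includes the sigmoid, $\tanh$ and
GELU.

In the uniform norm, one passes from ReLU to $\sigma$ by replacing each neuron
with a small $\sigma$-network \cite{ZLZ}. As explained in \cite{YH}, this breaks
down for $m\ge1$, because ReLU is not a $W^{1,\infty}$-limit of smooth
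functions. The proof in \cite{YH} instead imports step-function and
bit-extraction networks from \cite{LSYZ} and imitates them away from their kinks.
It then approximates products, monomials and a partition of unity, and follows
all these errors through the assembled network.

We show that neuron-by-neuron replacement works once the \emph{whole}
construction is carried out with $\ReLU^{m+1}$. With this activation the
construction consists of identities, so no derivative of an intermediate network
has to be estimated in terms of $N$ and $L$.

We first recall the hypotheses of \cite{YH}. One of its two alternatives asks
for the following property.
\begin{enumerate}
\item[(i)] There are $N_0,L_0$ such that, for all $M,\varepsilon>0$, some
$\sigma$-network $\phi$ of width $N_0$ and depth $L_0$ satisfies
$\|\phi-\ReLU^{m+1}\|_{W^{m,\infty}([-M,M])}\le\varepsilon$.
\end{enumerate}
It also asks for a property (ii), on approximating ReLU itself, which we shall
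not need. The other alternative uses two conditions that are easy to check.
Write $H=\mathbf 1_{(0,\infty)}$.

\begin{condition}[Quasi-decay of order $m$]\label{c1}
The function $\tau$ is $m$ times differentiable on $\R\setminus\{0\}$, and for
some $C_*>0$,
\[
|(\tau-H)^{(j)}(x)|\le C_*\min\{1,|x|^{-j-1}\}\qquad(x\ne0,\ 0\le j\le m).
\]
\end{condition}

\begin{condition}[Local nonlinearity]\label{c2}
The function $\sigma$ is $C^\infty$ near some point $a$ with $\sigma''(a)\ne0$.
\end{condition}

\begin{theorem}\label{main}
Let $0\le m<n$, and let $\sigma:\R\to\R$ satisfy one of the following.
\begin{itemize}
\item[(a)] Condition~\ref{c2} holds, and $\tau=\beta(\tilde\sigma+\alpha)$
satisfies Condition~\ref{c1} for some $\alpha,\beta\in\R$, where
$\tilde\sigma(x)$ is either $\sigma(x)$ or $(\sigma(x)-\sigma(0))/x$.
\item[(b)] Property \textup{(i)} holds.
\end{itemize}
Then for all $f\in W^{n,\infty}(\Omega)$ and $N,L\in\Np$ there is a
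$\sigma$-network $\phi$ with
\begin{equation}\label{size}
\text{width}\le C_2N,\qquad
\text{depth}\le C_1L\,\frac{\log(2NL)}{\log(2N)}\le C_1L\log_2(2L),
\end{equation}
such that
\begin{equation}\label{rate}
\|f-\phi\|_{W^{m,\infty}(\Omega)}
\le C_0\|f\|_{W^{n,\infty}(\Omega)}(NL)^{-2(n-m)/d}.
\end{equation}
The constants depend only on $n,d$ and, in case \textup{(b)}, on $N_0,L_0$.
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains the main theorem of \cite{YH}, which allows width
$O(N\log N)$ and assumes both (i) and (ii) in case (b). We use no relation
between $N$ and $L$, whereas the partition of unity in \cite[Section~4.2]{YH} is
built under the assumption $\log_2N\le L$. The same rate in $W^{m,s}(\Omega)$,
$1\le s<\infty$, follows at once. As in \cite{YH}, no bound on the weights is
claimed.
\end{remark}

Section~\ref{further} discusses examples and earlier work, and
Section~\ref{prelim} introduces a few elementary networks. Section~\ref{exact}
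proves the theorem for $\ReLU^{m+1}$, and Section~\ref{general} deduces the
general case. No result on neural networks is assumed.

\section{Further Discussions}\label{further}

\subsection{Activation functions with limited smoothness}

Condition~\ref{c1} imposes nothing at the origin, and our proof needs nothing
there. The one neuron that may cross the origin in Proposition~\ref{atoi} has
its output multiplied by an exact factor $x^m$. Thus the network belongs to
$W^{m,\infty}$ even when its activation does not.

\begin{corollary}\label{elu}
For Softsign, ELU, CELU and SELU, the conclusion of Theorem~\ref{main} holds for
all $0\le m<n$.
\end{corollary}

The conditions are checked in Appendix~\ref{app}. In \cite[Appendix~A]{YH},
these activations are treated only up to their own order of regularity, which is
one or two. The conditions for the usual smooth activations are also verified
there.

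\subsection{Related Work}

The general plan, local Taylor polynomials whose coefficients are stored in the
digits of the weights, is due to \cite{Y18,YZ,LSYZ}. Bit extraction originates
in \cite{BMM}. Extracting about $\log N$ bits per layer, which is why our width
has no logarithm, comes from \cite{BHLM,SYZ}. Lemmas~\ref{floor}
and~\ref{table} are versions of these known tools for $\ReLU^{m+1}$, and the
ReLU case of Lemma~\ref{poly} is the sawtooth construction of \cite{Y17,LSYZ}.

Gluing shifted grids with weights that vanish where a staircase is unreliable is
also known \cite{KL,YYX,YWYX,LYZ,Sph}. In particular, Kohler and Langer
\cite{KL} use an auxiliary network to detect the unreliable region. In
Lemma~\ref{local} the detector is a difference of two translates of the
staircase, and the result is an exact smooth partition of unity.

Obtaining polynomials from finite differences of the activation is classical
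\cite{LLPS,GR}, and differences of powers of ReLU are used in \cite{ZLZ,YH}. A
product network that vanishes exactly on the axes appears in \cite{Y17}. The
approximant $x^{m+1}\tau(Rx)$ of $\ReLU^{m+1}$ is taken from
\cite[Section~4.2]{YH}. That section also states Proposition~\ref{transfer} in
case (a), and applies it to polynomials.

The contribution here is the exact representation \eqref{identity} and its use
for the entire proof. It removes the imitation of ReLU networks away from their
kinks, the folding construction of the partition of unity, and the error
analysis of the assembled network. For ReLU in the uniform norm, sharper bounds
are known through more elaborate encodings \cite{Si,Ya,Na}, and Nagler \cite{Na}
also simplifies the standard components. Those results do not control
derivatives.

\section{Preliminaries}\label{prelim}

We use the following conventions.

\textbf{1.} Vectors and multi-indices are bold. The letter $C$ denotes constants
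that depend only on $n$ and $d$.

\textbf{2.} On a box, and for $k\ge1$, we identify $W^{k,\infty}$ as usual with
the $C^{k-1}$ functions whose derivatives of order $k-1$ are Lipschitz. The norm
is $\max_{|\va|\le k}\|D^{\va}u\|_\infty$. For $k=0$ we use the supremum norm.
Remark~\ref{null} deals with null sets.

\textbf{3.} A $\sigma$-network is an alternating composition of affine maps and
coordinatewise applications of $\sigma$, starting and ending with an affine map.
It has width $W$ and depth $D$ if it has at most $D$ hidden layers, each with at
most $W$ neurons.

\textbf{4.} We fix $N$ and put
\[
p=m+1,\qquad \rho=\ReLU^p,\qquad B=2N.
\]
A $\rho$-network has \emph{cost} $k$ if it has width $CN$ and depth $Ck$. A
function on a bounded set has cost $k$ if it is the restriction of such a
network.

\medskip
Let $\Delta u(t)=u(t)-u(t-1)$. For $0\le j\le p$, the function $\Delta^j\rho/p!$
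is a network with one hidden layer of $j+1$ neurons. It vanishes for $t\le0$,
and for $t\ge j$ it is a polynomial with leading term $t^{p-j}/(p-j)!$. Define
\[
r=\Delta^{p-1}\rho/p!,\qquad S(t)=(\Delta^p\rho)(pt)/p!,\qquad
\psi(t)=S(t+1)-S(t).
\]
The ramp $r$ vanishes for $t\le0$ and has slope one for $t\ge p$. The step $S$
is $0$ for $t\le0$ and $1$ for $t\ge1$. Hence the bump $\psi\in C^m(\R)$
satisfies
\begin{equation}\label{bump}
\psi(0)=1,\qquad \psi(t)=0\ \text{ for }|t|\ge1,\qquad
\sum_{i\in\Z}\psi(t-i)=1.
\end{equation}
For $a\in\Z$ and $|y|\le\Lambda-p$, the ramp gives a gate:
\begin{equation}\label{gate}
G(a,y):=r\bigl((2a+1)\Lambda+y\bigr)-r\bigl((2a+1)\Lambda\bigr)
=\begin{cases}y,&a\ge0,\\0,&a<0.\end{cases}
\end{equation}
We always take $\Lambda$ large enough for the bounded set at hand. In
particular, $G(0,\cdot)$ copies a value across a layer, so a network can carry
$CN$ values along with any computation. Thus costs add when functions are
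composed, and boundedly many functions of cost $k$ can be computed together at
cost $k$.

\begin{lemma}\label{poly}
Let $\Pi$ be a polynomial on $\R^\nu$ that depends only on $n$ and $d$. If
$m\ge1$, then $\Pi$ has cost $1$ on every bounded set. If $m=0$, then for each
$k\in\Np$ some network of cost $k$ is within $CB^{-k}$ of $\Pi$ on $[0,1]^\nu$.
\end{lemma}

\begin{proof}
Since $\Pi$ needs a fixed number of multiplications, it suffices to treat one.
If $m\ge1$, then $q=\Delta^{p-2}\rho/p!$ is eventually a quadratic with leading
term $t^2/2$. For bounded $x,y$ and large $\Lambda$,
\[
xy=q(\Lambda+x+y)-q(\Lambda+x)-q(\Lambda+y)+q(\Lambda).
\]
If $m=0$, then by polarization and rescaling it suffices to approximate
$q(t)=t(1-t)$ on $[0,1]$. Let $z$ interpolate the values $0,1,0,1,\dots$
linearly at the points $j/B$. The continuous function $\ell=q-B^{-2}q\circ z$
has zero second derivative between these points. So $z$ and $\ell$ are both
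piecewise affine with $B$ pieces, and have cost $1$. The telescoping sum
\[
\sum_{j=0}^{k-1}B^{-2j}\,\ell\circ z^{\circ j}=q-B^{-2k}\,q\circ z^{\circ k}
\]
has cost $k$ and is within $B^{-2k}$ of $q$.
\end{proof}

\section{Construction of Deep \texorpdfstring{$\ReLU^{m+1}$}{ReLU Power}
Networks for \texorpdfstring{$W^{m,\infty}$}{Sobolev}-Approximation}\label{exact}

We build a network for the integer part and use it twice: to read a table of
coefficients, and to generate a partition of unity.

\subsection{Representation of step functions and tables}

\begin{lemma}\label{floor}
For $k\in\Np$ and $0<\eta<1$ there is a network $K$ of cost $k$ such that
\[
K(t)=\fl t\qquad\text{whenever }-B^k\le t<B^k\text{ and }t\le\fl t+1-\eta.
\]
In particular, $\fl{\cdot}$ has cost $k$ on every finite subset of $[-B^k,B^k)$.
\end{lemma}

\begin{proof}
Put $\delta=\eta B^{-k}$. The one-layer network
$K_1(s)=-B+\sum_{|j|<B}S(1+(s-j)/\delta)$ equals $\fl s$ if $-B\le s<B$ and
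$s\le\fl s+1-\delta$. Perform long division in base $B$:
\[
A_k=0,\qquad
A_l=A_{l+1}+B^lK_1\Bigl(\frac{t-A_{l+1}}{B^l}\Bigr)\quad(l=k-1,\dots,0).
\]
For $t$ as in the statement, downward induction gives $A_l=B^l\fl{t/B^l}$ for
$l<k$. Indeed, each argument of $K_1$ lies in $[-B,B)$ and is at least
$\eta B^{-l}\ge\delta$ below the next integer. Each step takes one layer and
carries only $t$ and $A_{l+1}$. Set $K=A_0$.
\end{proof}

\begin{lemma}\label{table}
Let $k,L\in\Np$ and $Q=B^k$. Every function
$c:\{0,\dots,N^2L^2-1\}\to\{0,\dots,Q-1\}$ has cost $kL$.
\end{lemma}

\begin{proof}
Let $\lambda_0,\dots,\lambda_{NL-1}$ be affine functions of a bounded vector
$\vv$ with at most $N$ entries, and put $\lambda_{-1}=0$. By \eqref{gate},
\begin{equation}\label{select}
\lambda_a(\vv)=\sum_{j=0}^{NL-1}
G\bigl(a-j,\ \lambda_j(\vv)-\lambda_{j-1}(\vv)\bigr)
\qquad(a=0,\dots,NL-1).
\end{equation}
Adding $N$ terms per layer shows that $(a,\vv)\mapsto\lambda_a(\vv)$ has cost
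$L$.

Write the argument of $c$ as $i=Lu+e$ with $u=Na+b$, where $0\le e<L$,
$0\le b<N$ and $0\le a<NL$. Since $N^2L\le B^{2L}$, Lemma~\ref{floor} computes
$u=\fl{i/L}$ and $a=\fl{u/N}$, and hence $e$ and $b$, at cost $L$. Pack the
table into the integers
\[
\theta_u=\sum_{j=0}^{L-1}c(Lu+j)\,Q^j<B^{kL}.
\]
With $\vv=(\psi(b-j))_{0\le j<N}$ we have $\theta_u=\sum_j\theta_{Na+j}v_j$,
which is of the form $\lambda_a(\vv)$. So \eqref{select} computes $\theta_u$ at
cost $L$. A second use of \eqref{select}, with $e$ in place of $a$, computes
$y=Q^{-e}\theta_u$. Finally,
\[
c(i)=\fl y-Q\fl{y/Q},
\]
which has cost $kL$ by Lemma~\ref{floor}, since $y$ takes finitely many values.
\end{proof}

\subsection{Representation of a partition of unity}

We know nothing about $K$ on the short intervals where it jumps. However, two
translates of $K$ detect these intervals, because they then give different
integers. This yields the key identity.

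\begin{lemma}\label{local}
Let $1\le J\le B^k$, and let $K$ be given by Lemma~\ref{floor} with $\eta=1/8$.
For $e\in\{0,1,2,3\}$ put
\begin{equation}\label{weight}
\kappa_e(s)=e+4K\Bigl(\frac{s-e+2}{4}\Bigr),\qquad
w_e(s)=\psi\bigl(s-\kappa_e(s)\bigr)\,
\psi\bigl(\kappa_e(s+\tfrac12)-\kappa_e(s-\tfrac12)\bigr).
\end{equation}
Then for every function $F:\R\to\R$ and every $s\in[0,J]$,
\[
\sum_{i\in e+4\Z}\psi(s-i)F(i)=w_e(s)\,F(\kappa_e(s)).
\]
\end{lemma}

\begin{proof}
All arguments of $K$ that occur lie in $[-B^k,B^k)$. In this range,
$\kappa_e=i$ on $[i-2,i+\frac32]$ for each $i\in e+4\Z$. Choose $i\in e+4\Z$
with $i-2\le s<i+2$. The left side is $\psi(s-i)F(i)$, and there are three
cases.
\begin{itemize}
\item If $|s-i|\le1$, then $\kappa_e(s)=\kappa_e(s\pm\frac12)=i$, and the two
sides agree.
\item If $s>i+\frac32$, then $\kappa_e(s+\frac12)-\kappa_e(s-\frac12)=4$, and
both sides vanish.
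\item Otherwise $\kappa_e(s)=i$ and $\psi(s-i)=0$, and again both sides
vanish.\qedhere
\end{itemize}
\end{proof}

\subsection{Super-convergence rate for \texorpdfstring{$\ReLU^{m+1}$}{ReLU
power} networks}

\begin{theorem}\label{power}
The conclusion of Theorem~\ref{main} holds for $\sigma=\rho$.
\end{theorem}

\begin{proof}
Let $J=\lceil(NL)^{2/d}\rceil$, and let $k$ be the least positive integer with
$Q:=B^k\ge J^n$. Then $k\le C\log(2NL)/\log(2N)$, so a network of cost $kL$
satisfies \eqref{size}.

\emph{The approximant.} For $\vi\in\{0,\dots,J\}^d$, expand in monomials the
Taylor polynomial of $f$ of degree $n-1$ at $\vi/J$. Its coefficients are at
most $C\|f\|_{W^{n,\infty}}$ in absolute value. The case $f=0$ is trivial, so we
may scale $\|f\|_{W^{n,\infty}}$ to a positive constant, depending only on $n$
and $d$, for which they all lie in $[-\frac12,\frac12)$. Rounding each by at
most $1/Q$ gives polynomials
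\[
P_{\vi}(\vx)=\sum_{|\va|<n}\Bigl(\frac{c_{\va}(\vi)}{Q}-\frac12\Bigr)\vx^{\va},
\qquad c_{\va}(\vi)\in\{0,\dots,Q-1\}.
\]
Put $\Psi_{\vi}(\vx)=\prod_{l=1}^d\psi(Jx_l-i_l)$ and
$g=\sum_{\vi}\Psi_{\vi}P_{\vi}$. On $\Omega\cap\operatorname{supp}\Psi_{\vi}$,
Taylor's theorem and the chain rule give, for $|\vb|\le m$,
\[
|D^{\vb}(f-P_{\vi})|\le CJ^{|\vb|-n}+CQ^{-1}\le CJ^{|\vb|-n},\qquad
|D^{\vb}\Psi_{\vi}|\le CJ^{|\vb|}.
\]
By \eqref{bump}, $f-g=\sum_{\vi}\Psi_{\vi}(f-P_{\vi})$ on $\Omega$, and each
point lies in at most $3^d$ supports. Leibniz's rule yields
\begin{equation}\label{error}
\|f-g\|_{W^{m,\infty}(\Omega)}\le CJ^{m-n}\le C(NL)^{-2(n-m)/d}.
\end{equation}

\emph{The network.} Number the nodes by the linear map
$\vi\mapsto\sum_li_l(J+1)^{l-1}$. There are $(J+1)^d\le N^2(2^dL)^2$ of them, so
Lemma~\ref{table} extends each $c_{\va}$ to a network on $\R^d$ of cost $kL$,
which we still call $c_{\va}$. On $\Omega$, the sum defining $g$ may now run over
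all of $\Z^d$, since the additional $\Psi_{\vi}$ vanish there. Split it into
residue classes modulo $4$ and apply Lemma~\ref{local} in each coordinate. For
every $\vx\in\Omega$ we obtain
\begin{equation}\label{identity}
g(\vx)=\sum_{\ve\in\{0,1,2,3\}^d}\ \Bigl(\prod_{l=1}^dw_{e_l}(Jx_l)\Bigr)
\sum_{|\va|<n}
\Bigl(\frac{c_{\va}\bigl(\kappa_{e_1}(Jx_1),\dots,\kappa_{e_d}(Jx_d)\bigr)}{Q}
-\frac12\Bigr)\vx^{\va}.
\end{equation}
The right side is a polynomial, depending only on $n$ and $d$, in the
coordinates $x_l$, the two factors of each weight in \eqref{weight}, and the
quotients $c_{\va}(\cdots)/Q$. Each of these has cost $kL$ as a function of
$\vx$. If $m\ge1$, Lemma~\ref{poly} shows that $g$ itself has cost $kL$, and
\eqref{error} finishes the proof.

If $m=0$, then $S(t)=\min\{\max\{t,0\},1\}$ and $0\le\psi\le1$. Use the
extension $Q\,S(c_{\va}/Q)$ in place of $c_{\va}$; it has the same values at the
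nodes. All arguments of the polynomial then lie in $[0,1]$, and
Lemma~\ref{poly} adds an error of at most $CB^{-k}\le CJ^{-n}$ to
\eqref{error}.
\end{proof}

\section{Approximation Results for General Activations}\label{general}

It remains to replace $\rho$ by $\sigma$. The size of the replacement does not
depend on its accuracy, so a qualitative limit is enough.

\begin{proposition}\label{transfer}
If $\sigma$ has property \textup{(i)}, then every $\rho$-network of width $W$
and depth $D$ is a limit in $W^{m,\infty}(\Omega)$ of $\sigma$-networks of width
$N_0W$ and depth $L_0D$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|$ for the norm of $W^{m,\infty}(\Omega)$. If $I$ is a compact
interval containing $u(\Omega)$, then
\begin{equation}\label{calculus}
\|uv\|\le C\|u\|\|v\|,\qquad
\|h\circ u\|\le C\|h\|_{W^{m,\infty}(I)}(1+\|u\|)^m.
\end{equation}
The first bound is Leibniz's rule. The second is clear for $m=0$, is the bound
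for a composition of Lipschitz maps for $m=1$, and follows for $m\ge2$ by
induction from $\nabla(h\circ u)=(h'\circ u)\nabla u$.

Choose $I=[-M,M]$ so that, on $\Omega$, the inputs of all neurons of the given
network lie in $[-M+1,M-1]$. By (i), there are $\sigma$-networks
$\phi_j\to\rho$ in $W^{m,\infty}(I)$ of width $N_0$ and depth $L_0$. Replace
every $\rho$ by $\phi_j$. Suppose that the new input $u_j$ of a neuron tends to
its old input $u$ in norm. For large $j$ we have $u_j(\Omega)\subset I$ and
\[
\phi_j\circ u_j-\rho\circ u=(\phi_j-\rho)\circ u_j
+(u_j-u)\int_0^1\rho'\bigl(u+s(u_j-u)\bigr)\,ds.
\]
Since $\rho'\in W^{m,\infty}(I)$, both terms tend to zero by \eqref{calculus}.
Induction over the layers completes the proof.
\end{proof}

\begin{remark}\label{null}
For discontinuous $\sigma$, one might read (i) as saying only that $\phi_j$
agrees with a function as above outside a null set $Z_j$. In that case add to
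each $u_j$ a constant $s_j\to0$ such that $u_j+s_j\notin Z_j$ almost everywhere
on $\Omega$. By Fubini's theorem, almost every constant has this property. The
same proof then applies to the representatives.
\end{remark}

\begin{proposition}\label{atoi}
Hypothesis \textup{(a)} implies property \textup{(i)}, with $N_0=6$ and
$L_0=m+2$.
\end{proposition}

\begin{proof}
Take $a$ from Condition~\ref{c2} and define the three-neuron network
\[
\mu_h(x,y)=
\frac{\sigma(a+hx+hy)-\sigma(a+hx)-\sigma(a+hy)+\sigma(a)}{h^2\sigma''(a)}.
\]
On any compact set, for small $h>0$,
\begin{equation}\label{factor}
\mu_h(x,y)=xy\,\omega_h(x,y),\qquad
\omega_h(x,y)=\int_0^1\!\!\int_0^1\frac{\sigma''(a+hsx+hty)}{\sigma''(a)}\,ds\,dt.
\end{equation}
As $h\to0$, we have $\omega_h\to1$ \emph{smoothly}, meaning uniformly on compact
sets together with all derivatives.

For $R>0$, define an integer $q$ and an affine function $\ell$ by
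\[
\bigl(q,\ \ell(x,z)\bigr)=
\begin{cases}
\bigl(m+1,\ \beta(z+\alpha)\bigr),&\text{if }\tilde\sigma=\sigma,\\
\bigl(m,\ \beta(z-\sigma(0))/R+\alpha\beta x\bigr),&\text{otherwise.}
\end{cases}
\]
In both cases $x^q\ell(x,\sigma(Rx))=x^{m+1}\tau(Rx)$, where the right side is
read as $0$ at $x=0$. We evaluate the left side with $\mu_h$ in place of
multiplication:
\[
\xi_0=\mu_h(x,1),\quad y_0=\ell(\xi_0,z),\qquad
\xi_{j+1}=\mu_h(\xi_j,1),\quad y_{j+1}=\mu_h(\xi_j,y_j).
\]
With $z=\sigma(Rx)$, the output $\phi(x)=y_q$ is a $\sigma$-network of width $6$
and depth $q+1$. By \eqref{factor} and induction, $\xi_j=x\,u_j(x)$ and
$y_j=x^jv_j(x,z)$, where $u_j\to1$ and $v_j\to\ell$ smoothly as $h\to0$.
Therefore $\phi-\rho=x^mE$, where $E=E_1+E_2$ and
\[
E_1(x)=x\cdot(\tau-H)(Rx),\qquad
E_2(x)=x^{q-m}\,(v_q-\ell)\bigl(x,\sigma(Rx)\bigr).
\]

Let $0\le j\le m$ and $0<|x|\le M$. Condition~\ref{c1} gives
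$|x^jE_1^{(j)}(x)|\le(j+1)C_*/R$. It also forces $\beta\ne0$, and so shows that,
for fixed $R$, the derivatives of $\sigma(Rx)$ up to order $m$ are bounded on
this set. Hence $E_2^{(j)}\to0$ uniformly there as $h\to0$, and also
$E_2(0)\to0$. Given $\varepsilon>0$, choose first $R$ and then $h$ so that
$|E(0)|\le\varepsilon$ and $|x^jE^{(j)}(x)|\le\varepsilon$ for all these $j$ and
$x$. By Leibniz's rule,
\[
|(\phi-\rho)^{(j)}(x)|\le C\varepsilon|x|^{m-j}.
\]
If $m\ge1$, then $\phi-\rho$ vanishes at the origin and its derivatives of order
less than $m$ tend to zero there. So it is $C^{m-1}$ across the origin, with
Lipschitz derivative of order $m-1$. For every $m\ge0$ we conclude that
$\|\phi-\rho\|_{W^{m,\infty}([-M,M])}\le C\varepsilon(1+M)^m$, and $\varepsilon$
was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{atoi}, property (i) holds in both cases. We may assume
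$f\ne0$. Take the $\rho$-network from Theorem~\ref{power}, and use
Proposition~\ref{transfer} to approximate it within
$\|f\|_{W^{n,\infty}(\Omega)}(NL)^{-2(n-m)/d}$. The resulting $\sigma$-network
satisfies \eqref{size} and \eqref{rate}.
\end{proof}

\section{Conclusion}

Super-convergence in Sobolev norms follows from Taylor's theorem, the identity
\eqref{identity} and a limit in the activation. Two questions remain. First, the
depth in \eqref{size} is $O(L)$ when $L$ is bounded by a fixed power of $2N$,
but in general it contains a logarithm, because each coefficient is stored
separately. The encodings of \cite{Si,Ya,Na} may remove it. Second, it would be
useful to know which rates survive when the weights are bounded.

\appendix
\section{Proof of Corollary~\ref{elu}}\label{app}

For Softsign, $\sigma(x)=x/(1+|x|)$, take $\tau=(\sigma+1)/2$. For $x\ne0$ and
all $j\ge0$,
\[
|(\tau-H)^{(j)}(x)|=\tfrac12\,j!\,(1+|x|)^{-j-1}.
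\]
ELU, CELU and SELU have the form $\sigma(x)=\lambda x$ for $x\ge0$ and
$\sigma(x)=\lambda\gamma(e^{x/b}-1)$ for $x<0$, with $\lambda,b>0$ and
$\gamma\ne0$. Take $\tau(x)=\sigma(x)/(\lambda x)$. Then $\tau=H$ for $x>0$,
while for $x<0$,
\[
|\tau^{(j)}(x)|=\frac{|\gamma|}{b^{j+1}}\int_0^1s^je^{sx/b}\,ds
\le|\gamma|\min\{b^{-j-1},\,j!\,|x|^{-j-1}\}.
\]
Thus Condition~\ref{c1} holds for every $m$. In all cases Condition~\ref{c2}
holds with $a=-1$.\qed

\end{document}
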